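# From Saddle Points to Equilibria: The Deterministic Gradient Complexity of Strongly Monotone Two-Player Games, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-player general-sum games whose pseudo-gradient is Lipschitz and jointly strongly monotone, with a separate modulus for each player. Let $\kappa_1\ge\kappa_2$ be the condition numbers of the players and $\gamma$ the normalized coupling constant. We prove that, up to a polylogarithmic factor, the dimension-free deterministic gradient complexity is
$$\Big(\gamma+\sqrt{\kappa_1(1+\min\{\kappa_2,\gamma\})}\Big)\ln(1/\varepsilon)$$
whenever the first factor is at least 3. In particular, if the pseudo-gradient is $L$-Lipschitz and the moduli are $\mu_1,\mu_2$, the accelerated bound $\tilde O(L/\sqrt{\mu_1\mu_2})$ known for saddle point problems holds without the zero-sum assumption. For certain weak couplings, on the other hand, equilibria are polynomially harder to compute than saddle points with the same constants. The upper bound rests on a Lipschitz-type inequality in which squared norms are replaced by Bregman distances generated by the bifunction itself.

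**Keywords** Equilibrium problem • Monotone game • Proximal algorithm • Lipschitz-type condition • Acceleration • Oracle complexity

## 1 Introduction

All spaces in this paper are finite-dimensional and Euclidean, and $P_X$ is the projection onto a closed convex set $X$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of logarithms.

Let $X\subseteq H_1$ and $Y\subseteq H_2$ be nonempty closed convex sets, and put $C=X\times Y$. The first player chooses $x\in X$ and pays $f_1(x,y)$. The second chooses $y\in Y$ and pays $f_2(x,y)$. We write $z=(x,y)$. A Nash equilibrium is a solution of the equilibrium problem [2]
$$\text{find } z\in C \text{ such that } F_{NI}(z,z')\ge0\quad\forall z'\in C$$
for the Nikaido–Isoda bifunction [14]
$$F_{NI}(z,z')=f_1(x',y)-f_1(x,y)+f_2(x,y')-f_2(x,y).$$
If each cost is convex and differentiable in its own variable, this is the variational inequality
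$$\text{find } z^*\in C \text{ such that } \langle Az^*,z-z^*\rangle\ge0\quad\forall z\in C \tag{1}$$
for the pseudo-gradient $A=(A_1,A_2)=(\nabla_xf_1,\nabla_yf_2)$. Saddle point problems are the zero-sum case $f_2=-f_1$.

The methods of Korpelevich [6] and Popov [16] were designed for saddle points. Lyashko and Semenov [11] carried Pop's scheme [16] over to equilibrium problems. In their proof the part of the missing objective function is played by Mastroeni's Lipschitz-type inequality [12]
$$F(p,q)\le F(p,o)+F(o,q)+a\|p-o\|^2+b\|o-q\|^2. \tag{2}$$
For these classical methods, the passage from saddle points to equilibria costs nothing.

Much faster methods are now known for saddle points. Let $f_1=-f_2$ be $L$-smooth, $\mu_1$-strongly convex in $x$ and $\mu_2$-strongly concave in $y$, with $\mu_1\le\mu_2$. The classical bound is $\tilde O(L/\mu_1)$ gradient evaluations. Lin, Jin and Jordan [9] and Wang and Li [19] obtained $\tilde O(L/\sqrt{\mu_1\mu_2})$. Kovalev and Gasnikov [7] removed the extra logarithms and matched the lower bound of Zhang, Hong and Zhang [20]. All these methods reduce the problem to convex minimization, which relies on the two costs being opposite.

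The resulting gap between zero-sum and general-sum monotone games was studied by Luo, Stich and Chatterjee [10], who improved the classical bound for games close to zero-sum. Acceleration is also known for operators that are given as the sum of a gradient and a monotone remainder [5, 8]. In the other direction, Shugart and Altschuler [18] separated quadratic saddle point problems from variational inequalities by a constant factor. We ask what the passage from saddle points to equilibria costs when the best methods are used on both sides.

We use the following conditions, for all $z,z'\in C$:

- (A1) $A_1(\cdot,y)$ is the gradient of a function on $X$;
- (A2) $A_2(x,\cdot)$ is the gradient of a function on $Y$;
- (A3) $\langle Az-Az',z-z'\rangle\ge\mu_1\|x-x'\|^2+\mu_2\|y-y'\|^2$, where $\mu_1,\mu_2>0$;
- (A4) $\|A_1z-A_1z'\|\le L_1\|x-x'\|+L_{12}\|y-y'\|$ and $\|A_2z-A_2z'\|\le L_{12}\|x-x'\|+L_2\|y-y'\|$, where $L_i\ge\mu_i$.

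Problem (1) then has exactly one solution $z^*$. For a zero-sum game, (A3) is the usual strong convexity and strong concavity. In general it says that the game is obtained from a monotone game by adding $\frac{\mu_1}2\|x\|^2$ and $\frac{\mu_2}2\|y\|^2$ to the respective costs.

The constants are assumed known. Put
$$\kappa_i=\frac{L_i}{\mu_i},\qquad \gamma=\frac{L_{12}}{\sqrt{\mu_1\mu_2}},$$
number the players so that $\kappa_1\ge\kappa_2$, and set
$$\mathcal Q=\gamma+\sqrt{\kappa_1(1+\min\{\kappa_2,\gamma\})},\qquad \ell=\ln(e+\kappa_1+\gamma). \tag{3}$$
Errors are measured in the norm $(\mu_1\|x\|^2+\mu_2\|y\|^2)^{1/2}$.

We prove that under (A1)–(A4) the error can be reduced by the factor $\varepsilon$ with $O(\mathcal Q\ell^6\ln(1/\varepsilon))$ evaluations of $A$ (Theorem 1). If $\mathcal Q\ge3$ and $\varepsilon\le1/4$, every deterministic method needs $\Omega(\mathcal Q\ln(1/\varepsilon))$ oracle calls in sufficiently high dimension, even if it receives the values and full gradients of both costs (Theorem 2).

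The answer to our question therefore has two parts.

If only one Lipschitz constant $L$ is specified, then $\mathcal Q=O(L/\sqrt{\mu_1\mu_2})$, and the passage costs at most logarithms. No closeness to a zero-sum game is needed. The same bound holds for any number of players, with $\mu_1,\mu_2$ the two smallest moduli (Corollary 1).

If the coupling constant is specified separately, the passage can cost a power of the condition number. For unconstrained zero-sum games, Theorem 3 of [19], after the rescaling described there, gives
$$\tilde O\big(\gamma+\sqrt{\kappa_1}+(\kappa_1\kappa_2)^{1/4}\gamma^{1/2}\big), \tag{4}$$
and this is tight up to logarithms [15]. For $\kappa_1=n^3$ and $\kappa_2=\gamma=n$, the bound (4) is $\tilde O(n^{3/2})$, whereas $\mathcal Q\ge n^2$.

The upper bound returns to the idea behind (2). We regularize the second player and eliminate that player's variable. The remaining operator need not be a gradient. Its line integrals, however, satisfy a version of (2) with Bregman distances and a small coefficient, and we show that this suffices for acceleration.

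## 2 The Algorithms

After passing to the variables $\sqrt{\mu_1}\,x$ and $\sqrt{\mu_2}\,y$, we may assume that
$$\mu_1=\mu_2=1,\qquad L_i=\kappa_i,\qquad L_{12}=\gamma .$$
This normalization is in force from now on, except in Corollary 1 and Remark 2.

Let $G:X\to H_1$ be $\mu$-strongly monotone and $L$-Lipschitz. Define
$$F(p,q)=\int_0^1\langle G(p+s(q-p)),q-p\rangle\,ds,\qquad D(p,o)=F(o,p)-\langle Go,p-o\rangle .$$
Then $F(p,q)=-F(q,p)$ and
$$\frac\mu2\|p-o\|^2\le D(p,o)\le\frac L2\|p-o\|^2. \tag{5}$$
We say that $G$ has *defect* $\tau$ if for all $p,q,o\in X$
$$F(p,q)\le F(p,o)+F(o,q)+\tau D(p,o)+\tau D(q,o).$$
Exchanging $p$ and $q$ shows that this is equivalent to
$$|F(p,q)-F(o,q)+F(o,p)|\le\tau\big(D(p,o)+D(q,o)\big). \tag{6}$$
A gradient has defect 0, and in that case $D$ is the usual Bregman distance.

The first algorithm solves the variational inequality for $G$ on $X$, given an approximation $g$ of $G$. Put $\kappa=L/\mu$. Let $W$ be the least power of two with $W^2\ge2\kappa$, and write $N=16W=2^K$. For $1\le n\le N$, let $k(n)$ be the largest $k$ such that $2^k$ divides $n$, and put
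$$w_{n,0}=W+n-1,\qquad w_{n,j}=\frac WK\quad(1\le j\le k(n)),\qquad s_n=1+\sum_{j=0}^{k(n)}w_{n,j}.$$
Note that $W^2\le8\kappa$ and $W\le s_n\le18W$.

**Algorithm 1.** The input is $\bar x\in X$ and $\delta\in(0,1]$.

Step 1. Put $x_0=P_X(\bar x-g(\bar x)/L)$.

Step 2. Put $u_0=x_0$, and for $n=1,\dots,N$ compute
$$\begin{cases}
o_n=\dfrac1{s_n}\Big(u_{n-1}+\sum_{j=0}^{k(n)}w_{n,j}\,x_{n-2^j}\Big),\\[2mm]
u_n=P_X\Big(u_{n-1}-\dfrac W{2L}\,g(o_n)\Big),\\[2mm]
x_n=o_n+\dfrac{u_n-u_{n-1}}{s_n}.
\end{cases}$$

Step 3. If Step 2 has been run $\lceil\log_2(20\kappa/\delta^2)\rceil$ times, return $x_N$. Otherwise replace $x_0$ by $x_N$ and repeat Step 2.

*Remark 1.* Without the terms $j\ge1$, Step 2 is Nesterov's acceleration [13] in the form of Auslender and Teboulle [1]. The extra terms pull the iterate towards earlier points on all dyadic time scales. They supply the Bregman distances that pay for the error in (6).

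For problem (1) we use an outer proximal point scheme [17], as is done for saddle points in [9, 19]. Given $\beta\ge1$ and $\bar z=(\bar x,\bar y)\in C$, let $J\bar z$ solve the variational inequality on $C$ for $z\mapsto Az+\beta(z-\bar z)$. Each of the next two algorithms replaces $\bar z$ by an approximation $z^+$ of $J\bar z$. It is applied repeatedly, starting from any $z^0\in C$.

For $x\in X$, let $\hat y(x)$ solve the variational inequality on $Y$ for $y\mapsto A_2(x,y)+\beta(y-\bar y)$, and put
$$Gx=A_1(x,\hat y(x))+\beta(x-\bar x). \tag{7}$$
Then $J\bar z=(x^J,\hat y(x^J))$, where $x^J$ solves the variational inequality for $G$ on $X$.

**Algorithm 2.** Put $\beta=2^{36}\kappa_2\ell^4$ and $\delta=1/(4(1+\beta)(1+\gamma))$.

Step 1. For $x\in X$, define $\tilde y(x)$ as the result of $\lceil\log_2(2^{10}(1+\gamma)^2/\delta)\rceil$ iterations of
$$y\mapsto P_Y\big(\bar y-A_2(x,y)/\beta\big)$$
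started at $\bar y$. Put $g(x)=A_1(x,\tilde y(x))+\beta(x-\bar x)$.

Step 2. Run Algorithm 1 from $\bar x$ with this $g$ and $\delta$, with $\mu=\beta$ and $L=\kappa_1+\beta+\gamma^2/\beta$. If its output is $x^+$, put $z^+=(x^+,\tilde y(x^+))$.

For weak coupling it is better to take proximal steps for the bifunction $F_{NI}$, as in [11]. The next scheme is a general-sum form of the proximal best response idea of [19].

**Algorithm 3.** Put $\beta=1+4\gamma$ and $z=\bar z$. Repeat the following step $\lceil\log_2(2+2\beta)\rceil$ times, and then put $z^+=z$: replace $z$ by the approximation of
$$Bz=\operatorname*{argmin}_{z'\in C}\Big\{F_{NI}(z,z')+\frac\beta2\|z'-\bar z\|^2\Big\}$$
produced by Algorithm 1 on the set $C$. Here Algorithm 1 starts at $z$ and uses the exact gradient, with $\mu=\beta$, $L=\kappa_1+\beta$ and $\delta=1/5$.

## 3 Convergence Results

We first show that Algorithm 1 has the accelerated rate when the defect is at most a small multiple of $1/\ln(2\kappa)$.

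**Lemma 1.** *Let $G$ be $\mu$-strongly monotone and $L$-Lipschitz on $X$, with defect $\tau\le1/(272K)$. Let $x^*$ solve its variational inequality, and let $r\ge\|\bar x-x^*\|$. Suppose that*
$$\|g(x)-Gx\|\le2^{-10}\delta\mu\,(r+\|x-x^*\|)\quad\forall x\in X. \tag{8}$$
*Then Algorithm 1 makes $O(\sqrt\kappa\ln(2\kappa/\delta))$ evaluations of $g$ and returns a point within $\delta r$ of $x^*$.*

*Proof.* Put $\varphi(x)=F(x^*,x)$. Since $\langle Gx^*,x-x^*\rangle\ge0$ on $X$,
$$\varphi(x)\ge D(x,x^*)\ge\frac\mu2\|x-x^*\|^2. \tag{9}$$
Consider one run of Step 2. All $o_n$ and $x_n$ are convex combinations of $u_0,\dots,u_N$, so they lie in $X$. Write
$$\varphi_n=\varphi(x_n),\qquad \Phi=\max_{0\le n\le N}\varphi_n,\qquad U=\max_{0\le n\le N}\|u_n-x^*\|.$$

In place of function values we use the numbers
$$a_0=\varphi_0,\qquad a_n=a_{n-2^{k(n)}}+F(x_{n-2^{k(n)}},x_n).$$
This recursion leads from $n$ to 0 in at most $K$ steps. Apply (6) with $o=x^*$ to each step and use (9). We get
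$$|a_n-\varphi_n|\le2\tau K\Phi\le\Phi/136. \tag{10}$$

Fix $n$, and write $k=k(n)$, $o=o_n$, $p_j=x_{n-2^j}$ and $D_j=D(p_j,o)$. For $j<k$ we have $k(n-2^j)=j$. Hence, for $0\le j\le k$,
$$a_n-a_{n-2^j}=F(p_k,x_n)-\sum_{i=j}^{k-1}F(p_{i+1},p_i).$$
Applying (6) to every term on the right, and also to $\varphi_n=F(x^*,x_n)$, gives
$$\begin{aligned}
a_n-a_{n-2^j}&\le F(o,x_n)-F(o,p_j)+\tau D(x_n,o)+2\tau\sum_{i=0}^kD_i,\\
\varphi_n&\le F(o,x_n)-F(o,x^*)+\tau D(x_n,o)+\tau D(x^*,o).
\end{aligned}\tag{11}$$
The definitions of $o_n$ and $x_n$ imply
$$u_n-x^*=s_n(x_n-o)-\sum_jw_{n,j}(p_j-o)-(x^*-o).$$
Take the inner product with $Go$, substitute $\langle Go,p-o\rangle=F(o,p)-D(p,o)$, and use (11). This yields
$$\begin{aligned}
\langle Go,u_n-x^*\rangle\ge{}&\sum_jw_{n,j}(a_n-a_{n-2^j})+\varphi_n-(1+\tau)s_nD(x_n,o)\\
&+\sum_j(w_{n,j}-2\tau s_n)D_j+(1-\tau)D(x^*,o).
\end{aligned}$$
The second line is nonnegative, because $w_{n,j}\ge W/K\ge36\tau W\ge2\tau s_n$. By (5),
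$$(1+\tau)s_nD(x_n,o)\le\frac LW\|u_n-u_{n-1}\|^2.$$
The projection step gives
$$\langle g(o),u_n-x^*\rangle\le\frac LW\big(\|u_{n-1}-x^*\|^2-\|u_n-x^*\|^2-\|u_n-u_{n-1}\|^2\big).$$
Together with (8), these inequalities show that
$$\sum_jw_{n,j}(a_n-a_{n-2^j})+\varphi_n\le\frac LW\big(\|u_{n-1}-x^*\|^2-\|u_n-x^*\|^2\big)+2^{-10}\delta\mu(r+U)U. \tag{12}$$

Sum (12) over $1\le n\le M$, where $0\le M\le N$. With $M_j=2^j\lfloor M/2^j\rfloor$, the left side becomes
$$(W+M)a_M+\frac WK\sum_{j=1}^Ka_{M_j}-2Wa_0+\sum_{n=1}^M(\varphi_n-a_n).$$
By (10) and $2W+2M\le34W$, this is at least $(W+M)\varphi_M-2W\varphi_0-W\Phi/4$.

On the right side, $\frac LW\|u_0-x^*\|^2\le W\varphi_0$ by (9). The error terms sum to at most
$$\frac{W\mu}{64}(\delta rU+U^2)\le\frac{W\mu}{32}U^2+\frac{W\mu\delta^2r^2}{256}\le\frac L{4W}U^2+\frac{W\mu\delta^2r^2}{256}.$$
Thus, for every $M$,
$$(W+M)\varphi_M+\frac LW\|u_M-x^*\|^2\le Z:=3W\varphi_0+\frac{W\Phi}4+\frac{LU^2}{4W}+\frac{W\mu\delta^2r^2}{256}.$$
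In particular $W\Phi\le Z$ and $LU^2/W\le Z$. Hence $Z\le6W\varphi_0+W\mu\delta^2r^2/128$. Taking $M=N=16W$, we obtain
$$\varphi_N\le\frac12\varphi_0+\frac1{16}\mu\delta^2r^2. \tag{13}$$

It remains to examine Step 1. By (8), $\|g(\bar x)-Gx^*\|\le2Lr$. With $d=\|x_0-x^*\|$, the projection inequality gives $\langle Gx^*,x_0-x^*\rangle\le3Lrd-Ld^2$. Therefore
$$\varphi(x_0)\le3Lrd-Ld^2/2\le5Lr^2.$$
By (13) and the choice of the number of runs, the output satisfies $\varphi\le\frac14\mu\delta^2r^2+\frac18\mu\delta^2r^2$. Now (9) completes the proof. □

The next lemma derives (6) from a sector condition on the derivative. Such conditions go back to the theory of angle-bounded operators [3]. What we need is a defect that tends to zero with the angle and depends only logarithmically on $\kappa$.

**Lemma 2.** *Let $G$ be $\mu$-strongly monotone and $L$-Lipschitz on $X$, and put $\Lambda=\ln(12L/\mu)$. Suppose that at almost every point of every nondegenerate triangle in $X$, and for all $u_1,u_2$ parallel to that triangle,*
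$$|\langle dG(u_1),u_2\rangle-\langle dG(u_2),u_1\rangle|\le t\,\langle dG(u_1),u_1\rangle^{1/2}\langle dG(u_2),u_2\rangle^{1/2}. \tag{14}$$
*If $t\Lambda\le1/12$, then $G$ has defect $4t\Lambda$.*

*Proof.* The left side of (6) vanishes for collinear points, so let $o,p,q$ span a triangle. After a translation and the subtraction of a constant from $G$, we may assume $o=0$ and $G0=0$. Put
$$\psi(z)=F(0,z)=D(z,0),\qquad \Psi=\psi(p)+\psi(q).$$
By monotonicity, $0\le\psi(sz)\le\psi(z)$ for $s\in[0,1]$.

Write $w=q-p$ and $p_r=p+rw$, and parametrize the triangle by $sp_r$ with $(s,r)\in[0,1]^2$. With derivatives taken at $sp_r$, put
$$S_1=\langle dG(p_r),p_r\rangle,\qquad S_2=s^2\langle dG(w),w\rangle,\qquad I=t\iint\sqrt{S_1S_2}\,ds\,dr.$$
The function $h_s(r)=F(sp,sp_r)$ is convex, with $h_s(0)=0$ and $h_s''=S_2$ almost everywhere. Stokes' formula on the triangle $0,sp,sp_r$, together with (14), gives
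$$|h_s(r)-\psi(sp_r)+\psi(sp)|\le I. \tag{15}$$
Convexity and (15) imply, for almost every $r$ and almost every $s$ respectively,
$$\int_0^1(1-s)S_1\,ds=\psi(p_r)\le rh_1(1)+\psi(p)+I\le\Psi+2I,$$
$$\int_0^1r(1-r)S_2\,dr=h_s(1)-2\int_0^1h_s(r)\,dr\le\psi(sq)+\psi(sp)+3I\le\Psi+3I.$$

Let $\eta=\mu/(12L)$ and $R=[0,1-\eta]\times[\eta,1-\eta]$. By the Cauchy–Schwarz inequality,
$$\iint_R\sqrt{S_1S_2}\le\Big(\iint_R\frac{(1-s)S_1}{r(1-r)}\Big)^{1/2}\Big(\iint_R\frac{r(1-r)S_2}{1-s}\Big)^{1/2}\le\sqrt2\,\Lambda(\Psi+3I).$$
The complement of $R$ has measure at most $3\eta$. By (5),
$$\sqrt{S_1S_2}\le2L(\|p\|^2+\|q\|^2)\le4L\Psi/\mu,$$
so the complement contributes at most $\Psi$. Since $\Lambda\ge\ln12$, we get $I\le2t\Lambda(\Psi+3I)$, and hence $I\le4t\Lambda\Psi$. Now (15) with $s=r=1$ gives (6). □

The structure of the game enters through the following lemma.

**Lemma 3.** *Let (A1), (A3) and (A4) hold, and let $\beta\ge\kappa_2$. Then $\hat y$ is $(\gamma/\beta)$-Lipschitz, and the operator (7) is $\beta$-strongly monotone and $L$-Lipschitz with $L=\kappa_1+\beta+\gamma^2/\beta$. Put $t=4\sqrt{\kappa_2/\beta}$ and $\Lambda=\ln(12L/\beta)$. If $t\Lambda\le1/12$, this operator has defect $4t\Lambda$.*

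*Proof.* Put $\xi(x)=-A_2(x,\hat y(x))-\beta(\hat y(x)-\bar y)$. By the definition of $\hat y$,
$$\langle\xi(x),\hat y(x')-\hat y(x)\rangle\le0\quad\forall x,x'\in X. \tag{16}$$
Hence $\langle\xi(x)-\xi(x'),\hat y(x)-\hat y(x')\rangle\ge0$. Together with (A4) and the monotonicity of $A_2(x,\cdot)$, this gives the Lipschitz constant of $\hat y$, and then that of $G$. For $z=(x,\hat y(x))$ and $z'=(x',\hat y(x'))$ it also gives
$$\langle Gx-Gx',x-x'\rangle\ge\langle Az-Az',z-z'\rangle+\beta\|z-z'\|^2, \tag{17}$$
which proves strong monotonicity.

Suppose for the moment that $C$ has interior points and that $A$ is smooth near $C$. Let $M=(M_{ij})$ be the block Jacobian of $A$ at $(x,\hat y(x))$. Then $M_{11}$ is symmetric by (A1), and $\|M_{22}\|\le\kappa_2$. The form
$$\sigma(w,w')=\tfrac12\big(\langle Mw,w'\rangle+\langle Mw',w\rangle\big)$$
is positive semidefinite.

Restrict $\hat y$ and $\xi$ to a triangle in $X$. They are Lipschitz, so they are differentiable almost everywhere on it. For directions $u_1,u_2$ put $v_i=d\hat y(u_i)$ and $w_i=(u_i,v_i)$. By (17),
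$$\langle dG(u_i),u_i\rangle\ge\sigma(w_i,w_i)+\beta\|v_i\|^2. \tag{18}$$

By (16), the 1-form $\langle\xi,d\hat y\rangle$ vanishes almost everywhere. Its distributional exterior derivative, which is $\sum_kd\xi_k\wedge d\hat y_k$, therefore vanishes as well. Thus $\langle d\xi(u_1),v_2\rangle=\langle d\xi(u_2),v_1\rangle$ almost everywhere, that is,
$$\langle M_{21}u_1+M_{22}v_1,v_2\rangle=\langle M_{21}u_2+M_{22}v_2,v_1\rangle.$$
This identity and the symmetry of $M_{11}$ give
$$\begin{aligned}
\langle dG(u_1),u_2\rangle-\langle dG(u_2),u_1\rangle&=\langle M_{12}v_1,u_2\rangle-\langle M_{12}v_2,u_1\rangle\\
&=2\sigma((0,v_1),w_2)-2\sigma((0,v_2),w_1)-\langle(M_{22}-M_{22}^\top)v_1,v_2\rangle.
\end{aligned}$$
By the Cauchy–Schwarz inequality for $\sigma$, the absolute value of this expression is at most
$$2\sqrt{\kappa_2}\Big(\|v_1\|\,\sigma(w_2,w_2)^{1/2}+\|v_2\|\,\sigma(w_1,w_1)^{1/2}\Big)+2\kappa_2\|v_1\|\|v_2\|.$$
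By (18) and the Cauchy–Schwarz inequality in $\mathbb R^2$, condition (14) holds with the constant $2\sqrt{\kappa_2/\beta}+2\kappa_2/\beta\le t$. Lemma 2 gives the asserted defect.

In the general case, pass to the affine hulls of $X$ and $Y$ and project $A$ accordingly. This does not change $\hat y$, $F$ or $D$. Take a smooth probability density $\rho$ with compact support in the interior of $C$, and put
$$A^\eta z=\frac1{1-\eta}\int A\big((1-\eta)z+\eta z'\big)\rho(z')\,dz'.$$
The operator $A^\eta$ is smooth near $C$ and satisfies (A1), (A3) and (A4) with the same constants. It tends to $A$ pointwise on $C$ as $\eta\to0$. By strong monotonicity, the corresponding $\hat y^\eta$ and $G^\eta$ tend pointwise to $\hat y$ and $G$. They are uniformly Lipschitz, so (6) passes to the limit. □

We can now analyse the outer scheme. Adding the variational inequalities for $J\bar z$ and $z^*$ and using (A3) gives
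$$\|J\bar z-z^*\|^2\le\beta\langle\bar z-J\bar z,J\bar z-z^*\rangle.$$
It follows that $\|J\bar z-z^*\|\le\frac\beta{1+\beta}\|\bar z-z^*\|$ and that $r:=\|\bar z-J\bar z\|\le\|\bar z-z^*\|$. Suppose that
$$\|z^+-J\bar z\|\le\frac r{2(1+\beta)}. \tag{19}$$
Then each outer step multiplies the error by at most $1-\frac1{2(1+\beta)}$, and $\lceil2(1+\beta)\ln(1/\varepsilon)\rceil$ steps reduce it by the factor $\varepsilon$. We verify (19) for both algorithms.

In Algorithm 2 we have $\kappa=1+\kappa_1/\beta+\gamma^2/\beta^2\le e^{2\ell}$. Hence $\Lambda\le5\ell$ and $K\le7\ell$, while $t=2^{-16}\ell^{-2}$. Lemma 3 applies and gives a defect $\tau$ with
$$\tau K\le140\cdot2^{-16}<1/272.$$
The map in Step 1 has the fixed point $\hat y(x)$ and the Lipschitz constant $\kappa_2/\beta\le1/2$. Also $\|\bar y-\hat y(x)\|\le r+\gamma\|x-x^J\|$. Therefore
$$\|\tilde y(x)-\hat y(x)\|\le\frac{2^{-10}\delta}{1+\gamma}\,(r+\|x-x^J\|).$$
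By (A4) this implies (8), and Lemma 1 gives $\|x^+-x^J\|\le\delta r$. Consequently $\|z^+-J\bar z\|\le2(1+\gamma)\delta r$, which is (19). One outer step costs $O(\sqrt\kappa\,\ell^2)$ evaluations of $A$, and
$$\beta\sqrt\kappa\le\beta+\sqrt{\kappa_1\beta}+\gamma=O\big((\sqrt{\kappa_1\kappa_2}+\gamma)\ell^4\big).$$

In Algorithm 3, the gradient of $F_{NI}(z,\cdot)$ is $\gamma$-Lipschitz with respect to $z$, by (A4). Hence $B$ has the Lipschitz constant $\gamma/\beta\le1/4$, and its fixed point is $J\bar z$. By Lemma 1 with $\tau=0$, the computed point differs from $Bz$ by at most
$$\tfrac15\|z-Bz\|\le\tfrac14\|z-J\bar z\|.$$
So every repetition halves the distance to $J\bar z$, and (19) follows. One outer step costs $O(\sqrt{1+\kappa_1/\beta}\,\ell^2)$ evaluations.

We have proved the following theorem.

**Theorem 1.** *Let (A1), (A3) and (A4) hold with $\kappa_1\ge\kappa_2$, and let $z^0\in C$ and $0<\varepsilon\le1/2$. Repeated application of Algorithm 2 gives $z\in C$ with $\|z-z^*\|\le\varepsilon\|z^0-z^*\|$ after*
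$$O\big((\sqrt{\kappa_1\kappa_2}+\gamma)\,\ell^6\ln(1/\varepsilon)\big)$$
*evaluations of $A$ at points of $C$ and projections onto $X$ and $Y$. If (A2) also holds, Algorithm 3 does so after*
$$O\big((\sqrt{\kappa_1(1+\gamma)}+\gamma)\,\ell^2\ln(1/\varepsilon)\big)$$
*such operations. In particular, under (A1)–(A4) the cost is $O(\mathcal Q\ell^6\ln(1/\varepsilon))$.*

The first bound does not use (A2), so the second block may consist of many players.

**Corollary 1.** *Consider a game of two or more players with nonempty closed convex strategy sets. Suppose that its pseudo-gradient is $L$-Lipschitz and satisfies*
$$\langle Az-Az',z-z'\rangle\ge\sum_i\mu_i\|z_i-z_i'\|^2,\qquad 0<\mu_1\le\mu_2\le\cdots.$$
*Then the Euclidean distance to the equilibrium can be reduced by the factor $\varepsilon\le1/2$ with*
$$O\Big(\frac L{\sqrt{\mu_1\mu_2}}\,\ln^6\frac{eL}{\mu_1}\,\ln\frac L{\mu_1\varepsilon}\Big)$$
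*evaluations of $A$.*

*Proof.* Merge all players except the first into one block with modulus $\mu_2$. Then $\kappa_i=L/\mu_i$ and $\gamma=\sqrt{\kappa_1\kappa_2}$. Apply Theorem 1 with accuracy $\varepsilon\sqrt{\mu_1/\mu_2}$. □

*Remark 2.* Acceleration persists when $\mu_1=0$. Let $C$ have diameter at most $R$, and let $0<\varepsilon\le\mu_2R^2$. Add $\frac\varepsilon{2R^2}(x-x^0)$ to $A_1$, and call the resulting $2L$-Lipschitz operator $A'$. Use Corollary 1 to find $z$ within $\varepsilon/(24LR)$ of the solution for $A'$, and put $z^+=P_C(z-A'z/(2L))$. Then $\|z-z^+\|\le\varepsilon/(8LR)$, and for all $z'\in C$
$$\langle Az^+,z^+-z'\rangle\le4LR\|z-z^+\|+\varepsilon/2\le\varepsilon.$$
Thus an $\varepsilon$-Nash equilibrium costs $\tilde O(LR/\sqrt{\mu_2\varepsilon})$ evaluations, in place of the classical $\tilde O(LR^2/\varepsilon)$.

## 4 The Lower Bound

In this section the games are unconstrained and the initial point is 0. A method may query arbitrary points, and it receives $f_1$, $f_2$ and their gradients with respect to all variables. For vectors in $\mathbb R^d$, coordinates with indices outside $\{1,\dots,d\}$ are zero.

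Let $\alpha>0$. An *$\alpha$-chain* is a family of games on $\mathbb R^d\times\mathbb R^d$, defined for all large $d$, which satisfy (A1)–(A4) and have two further properties:

- (C1) if $x_i=y_i=0$ for all $i>k$, then all partial derivatives of $f_1$ and $f_2$ with index $i>k+1$ vanish;
- (C2) for a fixed real $\rho$, the point with coordinates $x_i=e^{-\alpha i}$, $y_i=\rho e^{-\alpha i}$ satisfies $\|Az\|\to0$ as $d\to\infty$.

The next lemma is the standard resisting oracle argument; see [4, 20].

**Lemma 4.** *If an $\alpha$-chain exists, then for every deterministic method making $T$ queries there is a game satisfying (A1)–(A4), with the same constants, on which the error of the method is at least $\frac12e^{-\alpha T}\|z^*\|>0$.*

*Proof.* By (A3) and (C2), the distance from the equilibrium of the chain to the point in (C2) tends to zero. So for large $d$, the coordinates of the equilibrium with indices above $T$ have norm at least $\frac12e^{-\alpha T}\|z^*\|$.

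For $(d+T+1)\times d$ matrices $U,V$ with orthonormal columns, consider the costs
$$f_1(U^\top x,V^\top y)+\tfrac12\|x-UU^\top x\|^2,\qquad f_2(U^\top x,V^\top y)+\tfrac12\|y-VV^\top y\|^2.$$
They satisfy (A1)–(A4), and their equilibrium is $(Ux^*,Vy^*)$.

Count the output as query $T+1$. Choose the $k$th columns of $U$ and $V$ orthogonal to the corresponding parts of the first $\min\{k,T+1\}$ queries. This can be done inductively, because by (C1) the answer to query $k$ depends only on the first $k$ columns. The output is orthogonal to all columns with indices above $T$, which proves the bound. □

Two chains are classical [13, 20]. For $\kappa_1>1$ take
$$f_1=\tfrac12\|x\|^2+\frac{\kappa_1-1}8\Big(\sum_{i\in\mathbb Z}(x_{i+1}-x_i)^2-2x_1\Big),\qquad f_2=\tfrac12\|y\|^2.$$
Here $\rho=0$ and $(\kappa_1-1)\sinh^2(\alpha/2)=1$, so $\alpha\le2/\sqrt{\kappa_1-1}$. For $\gamma>0$ take
$$f_1=-f_2=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\frac\gamma2\Big(\sum_ix_i(y_{i+1}-y_{i-1})-x_1+y_1\Big).$$
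Here $\rho=1$ and $\gamma\sinh\alpha=1$, so $\alpha\le1/\gamma$.

The remaining term of $\mathcal Q$ requires a general-sum game. We let both players pay for the difference $x-y$, and we add the terms $x_i(y_{i+m}-y_i)$ to the first cost only. These terms make the equilibrium decay slowly. Their gradient in $y$ would reveal distant coordinates, so we cut them off. Two convex functions, which vanish on slowly decaying positive sequences, restore monotonicity.

Fix a smooth function $\zeta$ on $\mathbb R^3\setminus\{0\}$ that is positively homogeneous of degree 0. We require $\zeta=1$ where all coordinates are positive and their ratios are at most 32. We require $\zeta=0$ unless all coordinates are positive and their ratios are below 64. For an integer $m\ge1$ put
$$h(a,b,c)=a(c-b)\,\zeta(a,b,c),\quad h(0)=0,\qquad \omega(a,b)=\tfrac12(a-2b)_+^2+\tfrac12(b-2a)_+^2,$$
$$\chi(a,b)=\frac m2\int_{1/m}^2\Big[(a-(1+s)b)_+^2+(b-(1+s)a)_+^2\Big]\frac{ds}{s^2}.$$
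The gradients of $h$ and $\omega$ are $O(1)$-Lipschitz, and that of $\chi$ is $O(m^2)$-Lipschitz. Define
$$\Pi(x,y)=\frac{m^2}2\sum_{i\in\mathbb Z}(x_{i+1}-x_i)^2+\frac12\|x-y\|^2+\sum_{i=1}^d\omega(x_i,y_i)+\sum_{i=1}^{d-1}\chi(x_i,x_{i+1}),$$
$$\Gamma(x,y)=\sum_{i=1}^{d-m}h(x_i,y_i,y_{i+m}).$$

**Lemma 5.** *There is an absolute constant $\theta\in(0,1]$ such that $\nabla\Pi+\theta(\nabla_x\Gamma,0)$ is monotone for all $d>m\ge1$.*

*Proof.* The operator is Lipschitz, so it suffices to check its Jacobian almost everywhere. Fix a point with $x_i\ne0$, $x_i\ne2y_i$ and $y_i\ne2x_i$ for all $1\le i\le d$, and fix a direction $(u,v)$. Let $E$ be the second derivative of $\Pi$ in this direction. Every term of $\Pi$ is convex, so
$$\|u-v\|^2\le E,\qquad \sum_{i\in\mathbb Z}(u_{i+m}-u_i)^2\le m^2\sum_{i\in\mathbb Z}(u_{i+1}-u_i)^2\le E. \tag{20}$$
We must show that
$$S=\sum_{i=1}^{d-m}u_i\,(h_{aa}u_i+h_{ab}v_i+h_{ac}v_{i+m})=O(E),$$
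where the derivatives of $h$ are taken at $(x_i,y_i,y_{i+m})$.

Without the cutoff the corresponding sum is
$$S_0=\sum_iu_i(v_{i+m}-v_i)=\sum_i(u_{i-m}-u_i)(v_i-u_i)-\frac12\sum_i(u_{i-m}-u_i)^2,$$
and $|S_0|\le\frac32E$ by (20). It remains to estimate the terms in which $S$ and $S_0$ differ.

Call $i$ a *bad site* if $\omega(x_i,y_i)>0$. At such a site $E$ contains the term $(u_i-v_i)^2$ and at least one of $(u_i-2v_i)^2$ and $(v_i-2u_i)^2$. Hence
$$\sum_{\text{bad sites}}u_i^2\le5E. \tag{21}$$

For $1\le j<d$, let $\lambda_j$ be the measure of the set of $s\in[1/m,2]$ for which $x_j>(1+s)x_{j+1}$ or $x_{j+1}>(1+s)x_j$. For such $s$, the second derivative of the integrand of $\chi$ contains the square of $e=u_j-(1+s)u_{j+1}$ or of $e=u_{j+1}-(1+s)u_j$. In both cases
$$s|u_j|\le|e|+3|u_{j+1}-u_j|.$$
Square this, multiply by $m/s^2$, integrate over the set, and sum over $j$. We get
$$m\sum_j\lambda_ju_j^2\le18E.$$

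For $1\le i\le d-m$, call $i$ a *bad window* if $\sum_{j=i}^{i+m-1}\lambda_j\ge1$. For every $j$ in this range,
$$u_i^2\le2u_j^2+2m\sum_{k=i}^{i+m-1}(u_{k+1}-u_k)^2.$$
Average this with weights proportional to $\lambda_j$, and sum over the bad windows. Each index belongs to at most $m$ windows, so
$$\sum_{\text{bad windows}}u_i^2\le38E. \tag{22}$$

Let $\mathcal I$ consist of those $i\in\{1,\dots,d\}$ for which $i>d-m$, or $i$ is a bad window, or one of $i$ and $i+m$ is a bad site. For $i>d-m$ we have $u_i=u_i-u_{i+m}$. Therefore (20)–(22) give $\sum_{i\in\mathcal I}u_i^2=O(E)$. Using (20) again,
$$\sum_{i\in\mathcal I}(u_i^2+v_i^2+v_{i+m}^2)=O(E). \tag{23}$$

Now let $i\notin\mathcal I$. Then $x_i>0$, and $\lambda_j<1\le2-1/m$ throughout the window. By induction, $x_i,\dots,x_{i+m}$ are positive, and the ratio of the larger of $x_j,x_{j+1}$ to the smaller is at most $1+1/m+\lambda_j$. Hence $x_i$ and $x_{i+m}$ differ by a factor of at most $e^2<8$. Neither $i$ nor $i+m$ is a bad site, so $x_i,y_i,y_{i+m}$ are positive and their ratios are below 32. Thus $\zeta=1$ near this triple, and the $i$th terms of $S$ and $S_0$ coincide.

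The second derivatives of $h$ are bounded, so (23) gives $S-S_0=O(E)$. □

Put $n_0=\min\{\kappa_2,\gamma\}$, suppose that $n_0\ge2$, and take $m=\lfloor\sqrt{\kappa_1/n_0}\rfloor$. With $\nu$ and $b$ to be chosen, consider the game
$$f_1=\tfrac12\|x\|^2-bx_1+\nu\Pi+\nu\theta\Gamma,\qquad f_2=\tfrac12\|y\|^2+\nu\Pi. \tag{24}$$
Lemma 5 gives (A3). Condition (A4) holds with the constants $1+c_1\nu m^2$, $1+c_1\nu$ and $c_1\nu$, where $c_1$ is absolute. For $\nu=n_0/(2c_1)$, these are at most $\kappa_1$, $\kappa_2$ and $\gamma$. Property (C1) holds because $\nabla h=0$ whenever the third argument of $h$ is zero.

To check (C2), assume $n_0\ge c_2:=\max\{2,32c_1/\theta\}$, so that $\theta\nu\ge16$. Take
$$\rho=\frac\nu{1+\nu},\qquad x_i=e^{-\alpha i},\qquad y_i=\rho x_i,\qquad 0<\alpha\le\frac1{2m}.$$
Since $\rho\ge1/2$ and $e^\alpha\le1+1/m$, all terms $\omega$ and $\chi$ have zero gradient at this point. Also $\zeta=1$ near every triple $(x_i,y_i,y_{i+m})$ occurring in $\Gamma$. Hence $A_2=0$, and for $2\le i\le d-m$ the $i$th coordinate of $A_1$ equals $x_i$ times
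$$1+\rho-2\nu m^2(\cosh\alpha-1)-\theta\nu\rho\,(1-e^{-\alpha m}).$$
This expression is positive at $\alpha=0$. It is negative at $\alpha=8/(\theta\nu m)\le1/(2m)$, where $1-e^{-\alpha m}\ge\alpha m/2$. Choose a root $\alpha$ between these values, and choose $b$ so that the first coordinate of $A_1$ vanishes. The last $m$ coordinates tend to zero as $d\to\infty$. Thus (24) is an $\alpha$-chain with
$$1/\alpha\ge\theta\nu m/8=\Omega(\sqrt{\kappa_1n_0}).$$

If $n_0\ge c_2$, this chain or the bilinear one has $1/\alpha=\Omega(\mathcal Q)$. If $n_0<c_2$ and $\mathcal Q\ge3$, then $\max\{\gamma,\sqrt{\kappa_1-1}\}$ is at least 1 and is $\Omega(\mathcal Q)$, so one of the classical chains suffices. Lemma 4 now gives the second main result.

**Theorem 2.** *Let $\kappa_1\ge\kappa_2\ge1$ and $\gamma\ge0$ satisfy $\mathcal Q\ge3$, and let $0<\varepsilon\le1/4$. Suppose that a deterministic method makes at most $T$ queries for the values and full gradients of $f_1$ and $f_2$. Suppose that it returns $z$ with $\|z-z^*\|\le\varepsilon\|z^*\|$ for every unconstrained game with differentiable costs satisfying (A1)–(A4), in every dimension. Then*
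$$T\ge c\,\mathcal Q\ln(1/\varepsilon),$$
*where $c>0$ is an absolute constant.*

Comparison with (4) gives the separation announced in the introduction.

**Corollary 2.** *Let $n\ge2$, $\kappa_1=n^3$, $\kappa_2=\gamma=n$ and $\varepsilon=1/4$. Unconstrained zero-sum games with these constants can be solved with $\tilde O(n^{3/2})$ gradient evaluations. For general-sum games with the same constants, every deterministic method needs $\Omega(n^2)$ evaluations in sufficiently high dimension.*

## 5 Conclusion and Future Work

Under (A1)–(A4) and for $\mathcal Q\ge3$, the quantity (3) describes the dimension-free deterministic gradient complexity of two-player games up to a factor $O(\ell^6)$. The bound $\tilde O(L/\sqrt{\mu_1\mu_2})$ follows from joint strong monotonicity together with the fact that the worse conditioned player minimizes a function. Zero-sum structure is not needed for it. That structure does give a polynomial advantage for certain weak couplings.

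We have not determined which logarithmic factors are necessary, and we have not optimized the constants, which are far too large for computation. The lower bound is proved only for deterministic methods. For three or more players, the dependence on separate coupling constants remains open, as does a stochastic version of Algorithm 1.
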